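# How Often Must Expectations Be Recomputed to Solve Bellman's Equation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rust, Traub and Woźniakowski solved a class of contraction fixed point problems in weighted Sobolev spaces from polynomially many precomputed integrals of the transition densities, and conjectured an extension to Bellman's equation. We show that this method does not extend, however fast the positive weights decay.

We consider deterministic algorithms that obtain linear functionals of the densities in $R$ adaptive rounds. The discount factor and the number $m\ge2$ of actions are fixed. For weights of order $j^{-2a}$, $a\ge1$, and uniformly bounded densities in their class, the number of functionals needed for error $\varepsilon$ in all dimensions is
$$\exp\big(\varepsilon^{-\kappa_R+o(1)}\big),\qquad \kappa_R=\frac1{R(a+3/4)+1/4},$$
for every fixed $R$. For the same weights, and with or without the uniform bound, polynomially many functionals suffice if and only if the number of rounds is at least of order $\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}$. Policy iteration attains this order.

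## 1 Introduction

This paper studies how many conditional expectations are needed to solve Bellman's equation
$$V(s)=\max_{1\le k\le m}\,[\pi_k(s)+\beta E_kV(s)],\qquad E_kV(s)=\int_{S_d}V(t)\,p_k(t|s)\,dt, \tag{1}$$
at a given point $s^*\in S_d=[0,1]^d$, and how often they must be recomputed. When $d$ is large, the integrals are the expensive part of the problem. It is therefore attractive to integrate a set of basis functions once and reuse the results, as in Judd, Maliar, Maliar and Tsener (2017).

Chow and Tsitsiklis (1989) proved that (1) is intractable for Lipschitz data. Rust (1997) obtained tractability by randomization, for a class whose limitations are examined by Bray (2022). Rust, Traub and Woźniakowski (2002), henceforth RTW, sought a deterministic guarantee. They replace the maximum by a quasi linear function $f$ and work in a Sobolev space $F_{d,\gamma}$, where a weight $\gamma_j$ limits the influence of the $j$th variable. Their algorithm sees the densities only through the precomputed numbers
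$$\int_{S_d}b_i(t)\,p_k(t|s_j)\,dt, \tag{2}$$
with fixed basis functions $b_i$ and points $s_j$.

By their Theorem 7, the number of these integrals is polynomial in $\varepsilon^{-1}$ and independent of $d$. That theorem assumes rapidly decaying weights, a common density from a class $P_L$, and $f(\pi_1,\dots,\pi_m)\in F_{d,\gamma}$. The last assumption generally fails for the maximum. RTW leave the Bellman case as a conjecture and suggest policy iteration as a route to it. They also warn that they have not charged for the integrals (2).

We count these integrals. An algorithm may request arbitrary linear functionals of the densities in $R$ rounds, choosing each round in the light of the earlier ones. The payoffs are known and all other computation is free. For $m\ge2$ actions and nonincreasing weights $0<\gamma_j=O(j^{-2})$ we prove the following.

* No fixed number of rounds gives a bound polynomial in $d$ and $\varepsilon^{-1}$. Nor does precomputation that is done before the payoffs are known, however adaptive it is.
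* If $\gamma_j$ is of order $j^{-2a}$ and the densities are uniformly bounded, then $R$ rounds require $\exp(\varepsilon^{-\kappa_R+o(1)})$ functionals, and this many suffice. On all of $P_L$ the exponent lies between $\kappa_R$ and $1/(R(a+3/4))$.
* For the same weights, a polynomial bound requires order $\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}$ rounds. Policy iteration needs no more, so it is optimal in this respect up to a constant factor.

For linear problems on symmetric convex classes, adaption improves the worst case error by at most a factor of two; see Krieg, Novak and Ullrich (2024). Here each additional round gives a superpolynomial saving.

The closest lower bounds we know concern reinforcement learning with $d$ linear features. Zanette (2021) separated one batch of queries from adaptive querying. Johnson, Pike-Burke and Rebeschini (2024) showed that order $\ln\ln d$ batches are necessary for polynomial cost. They query state-action pairs, and they note that their bounds fail for finite action sets. Our bounds need two actions, allow every linear functional, and are matched by upper bounds.

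The argument for one round descends from Barron's (1993) bound on linear approximation of ridge functions; see also Hsu (2025) and the duality argument of Diakonikolas, Kane, Pittas and Zarifis (2021). The passage to many rounds follows the pattern of pointer chasing, as in Nisan and Wigderson (1993). Our contributions are a construction of such a chain inside $P_L$, the exact rate at which it loses amplitude, and an approximation theorem with the same rate.

Section 2 defines the problem, and Section 3 shows how to hide a kink from linear functionals. Sections 4 and 5 give lower bounds for IID and Markov transitions. Section 6 gives the algorithms, Section 7 treats the weights of RTW's example, and Section 8 discusses limitations. The appendix proves the approximation theorem.

## 2 The Bellman Problem with Rounds of Integration

Throughout, $m\ge2$, $\beta\in(0,1)$ and $L>1$ are fixed, and
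$$\gamma_1\ge\gamma_2\ge\dots>0,\qquad \gamma_j=O(j^{-2}). \tag{3}$$
For nonincreasing weights, this decay follows from the hypothesis of RTW's Theorem 7. Some results assume in addition that
$$\gamma_j=\Theta(j^{-2a})\quad\text{for some }a\ge1. \tag{4}$$
Positive constants $c,C$ may depend on $m,\beta,L$ and the weight sequence. Any further dependence is indicated.

The space $F=F_{d,\gamma}$ has reproducing kernel $K(s,t)=\prod_{j\le d}(1+\gamma_j\min(s_j,t_j))$ and norm
$$\|u\|_F^2=\sum_{A\subset\{1,\dots,d\}}\gamma_A^{-1}\int|\partial_Au(s_A,0)|^2\,ds_A,\qquad \gamma_A=\prod_{j\in A}\gamma_j .$$
By (3), $K(s,s)\le C$, and hence $\|u\|_\infty\le C\|u\|_F$. We write $\|\cdot\|_q$ for $L_q$ norms and $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product, always with respect to a probability measure. The norm of a vector of functions is the largest norm of a component.

RTW's class $P_L$ consists of the transition densities with
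$$\sup_s\|p(\cdot|s)\|_2\le L,\qquad \Big(\int\|p(t|\cdot)\|_F^2\,dt\Big)^{1/2}\le L. \tag{5}$$
Let $P_L^\infty$ be the subclass with $p\le L$. From (5),
$$\|E_k\phi\|_\infty\le L\|\phi\|_2,\qquad \|E_k\phi\|_F\le L\|\phi\|_2. \tag{6}$$

We assume $\|\pi_k\|_F\le1$ and put $Q_k=\pi_k+\beta E_kV$. Then $\|V\|_\infty\le C$ and $\|Q\|_F\le C$. RTW measure error relative to a quantity involving $\|V\|_F$, which may be infinite here, so we use absolute error. Our lower bounds also hold, with other constants, for error relative to $\|V\|_\infty$ or $\|Q\|_F$.

**Definition 1.** An *$R$-round algorithm* is a deterministic procedure that knows the payoffs and $s^*$. In each of $R$ rounds it selects finitely many linear functionals of $p=(p_1,\dots,p_m)$ and receives their values. The selection may depend on all earlier values. It then outputs an approximation to $V(s^*)$.

A *precomputing algorithm* may use any number of rounds, but learns the payoffs only after the last one. △

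For $\mathcal P=P_L$ or $P_L^\infty$, let $n_R(\varepsilon,d;\mathcal P)$ be the least total number of functionals with which an $R$-round algorithm guarantees error at most $\varepsilon$. The guarantee must hold for all $s^*$, all admissible payoffs and all $p\in\mathcal P^m$. Put $n_R(\varepsilon;\mathcal P)=\sup_dn_R(\varepsilon,d;\mathcal P)$, and define $n_{\rm pre}$ in the same way. The lower bounds below hold for every $s^*$.

**Examples:**

1. The algorithm of RTW's Section 6 is a precomputing algorithm. So is any deterministic method that evaluates the densities on a fixed set of points.
2. Successive approximations, with each iterate integrated afresh at finitely many states, use one round per iteration.
3. Policy iteration by collocation uses one round per policy; see Section 6.2.

## 3 Integration of Functions with a Kink

In this section $\xi$ is uniform on $[-1,1]^D$, $y_+=\max(y,0)$, and all constants are absolute.

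**Lemma 1.** *There is $D_0$ with the following property. Let $D\ge D_0$, and let $N\ge1$ linear functionals on the bounded Borel functions of $\xi$ be given. Then there are $w\in[1,2]^D$ and a step function $h$, annihilated by all the functionals, such that*
$$\|h\|_\infty\le1,\qquad \|h\|_2\le D^{-1/4},\qquad \langle h,(w\cdot\xi)_+\rangle\ge cD^{-1/2}N^{-8/D}.$$

**Proof:** Put $T=4N^{4/D}$, $Y=w\cdot\xi$, $Z_w=Y_+$ and
$$H_w=-\frac1T\int_T^{2T}\cos(\theta Y)\,d\theta .$$
We establish three properties of $H_w$ and then obtain $h$ by duality.

The characteristic function of $Y$ is $\chi(u)=\prod_j\sin(w_ju)/(w_ju)$. It satisfies

* $|\chi(u)|\le|u|^{-D}$ and $|\chi''(u)|\le4D^2|u|^{2-D}$ for $|u|\ge1$;
* $0\le\chi(u)\le e^{-Du^2/6}$ for $|u|\le\pi/2$;
* $\chi(u)\ge1-u^2\,\mathbb EY^2/2\ge1/3$ for $|u|\le D^{-1/2}$.

*Size.* The density of $Y$ is at most $\int|\chi|\le CD^{-1/2}$, and $|H_w|\le\min(1,1/|Y|)$. Therefore
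$$\|H_w\|_\infty\le1,\qquad\|H_w\|_2\le CD^{-1/4}. \tag{7}$$

*Correlation with the kink.* Since $Y$ is symmetric and $|y|=\frac2\pi\int_0^\infty(1-\cos uy)u^{-2}du$,
$$-\mathbb E\,[Y_+\cos\theta Y]=\frac1{2\pi}\int_0^\infty\frac{\chi(\theta+u)+\chi(\theta-u)-2\chi(\theta)}{u^2}\,du .$$
Let $\theta\ge4$. By the bound on $\chi''$, the range $u\le\theta/2$ contributes $O(D^22^{-D}\theta^{-2})$. On $u>\theta/2$, the terms $\chi(\theta+u)$ and $\chi(\theta)$ contribute $O(\theta^{-D-1})$. The term $\chi(\theta-u)$ contributes $O((2/\pi)^D\theta^{-2})$ where $|\theta-u|>\pi/2$, and at least $cD^{-1/2}\theta^{-2}$ where $|\theta-u|\le\pi/2$. For large $D$ we get
$$\langle H_w,Z_w\rangle\ge c_1D^{-1/2}T^{-2}. \tag{8}$$

*Near orthogonality.* Plancherel's theorem gives $\int_{[1,2]^D}|\langle e^{i\theta w\cdot\xi},\phi\rangle|^2dw\le(\pi/\theta)^D\|\phi\|_2^2$. Hence
$$\int_{[1,2]^D}|\langle H_w,\phi\rangle|\,dw\le(\pi/T)^{D/2}\|\phi\|_2 . \tag{9}$$

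*Duality.* Partition the cube into congruent cells, so small that the cell average $\bar Z_w$ is within $D^{-1}T^{-2}$ of $Z_w$ for every $w$. On the step functions of this partition, the given functionals are inner products with step functions. Let $X$ be the span of these, so $\dim X\le N$.

Give the step functions the norm $\max(\|h\|_\infty,D^{1/4}\|h\|_2)$. Its dual norm satisfies $D^{-1/4}\|\phi\|_1\le\|\phi\|_*\le\|\phi\|_1$. The maximum of $\langle h,Z_w\rangle$ over step functions $h\perp X$ of norm at most one equals
$$\min_{\phi\in X}\|\bar Z_w-\phi\|_*.$$
Let $\phi_w$ be a minimizer. As $0\le Z_w\le2D$, we have $\|\phi_w\|_*\le4D$ and $\|\phi_w\|_1\le4D^{5/4}$.

Choose an Auerbach basis $(e_i)$ of $X$ in $L_1$. Thus $\|e_i\|_1=1$, and the coefficients of each $\phi\in X$ are at most $\|\phi\|_1$ in modulus. The set $A=\{\sum_i|e_i|\le ND^2T^2\}$ has complement of measure at most $D^{-2}T^{-2}$, and $\|e_i1_A\|_2\le N^{1/2}DT$. By (9) there is a $w$ with
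$$\sum_i|\langle H_w,e_i1_A\rangle|\le N^{3/2}DT(\pi/T)^{D/2}.$$
For this $w$ and $D\ge24$, the choice of $T$ gives
$$|\langle H_w1_A,\phi_w\rangle|\le256\,D^{9/4}(\pi/4)^{D/2}T^{-2}.$$
On the other hand, (8) gives $\langle H_w1_A,\bar Z_w\rangle\ge(c_1D^{-1/2}-3D^{-1})T^{-2}$.

By (7), the cell average of $H_w1_A$ has norm at most $C$. Testing $\bar Z_w-\phi_w$ against it yields $\|\bar Z_w-\phi_w\|_*\ge cD^{-1/2}T^{-2}$ for large $D$. Finally, $T^{-2}=N^{-8/D}/16$. △

For $D<d$ we apply the lemma with $\xi(s)=(2s_2-1,\dots,2s_{D+1}-1)$. By (3),
$$\|w\cdot\xi\|_F^2=\Big(\sum_jw_j\Big)^2+4\sum_j\frac{w_j^2}{\gamma_{j+1}}\le\frac{CD}{\gamma_{D+1}}. \tag{10}$$

## 4 The IID Case

Precomputation already fails when the next state is independent of the current state and action.

**Theorem 1.** *Let $D_0\le D<d$ and $n\ge1$. Every precomputing algorithm that uses at most $n$ functionals has error at least*
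$$c\,\gamma_{D+1}^{1/2}\,D^{-1}n^{-8/D}$$
*on some problem with affine payoffs and a common density $p_k(t|s)=p(t)$ in $P_L^\infty$.*

**Proof:** Run the algorithm on $p_1=\dots=p_m=1$. Apply Lemma 1 to the mean of $h$ and to the requested functionals, evaluated at $(h(\xi(t)),\dots,h(\xi(t)))$. For a small constant $c_0$, the densities $p^\pm=1\pm c_0h(\xi(t))$ belong to $P_L^\infty$ and give the same answers as the uniform density.

Now reveal the payoffs $\pi_1=c(\gamma_{D+1}/D)^{1/2}\,w\cdot\xi$ and $\pi_2=\dots=\pi_m=0$. They are admissible by (10). The two solutions are
$$V^\pm=(\pi_1)_++\frac\beta{1-\beta}\langle p^\pm,(\pi_1)_+\rangle .$$
The algorithm has the same output for both. By Lemma 1 they differ by at least $c\gamma_{D+1}^{1/2}D^{-1}n^{-8/D}$. △

Thus, in RTW's Theorem 7, smoothness of $f(\pi_1,\dots,\pi_m)$ cannot be replaced by smoothness of the individual payoffs when $f$ is the maximum. No other fixed choice of basis functions and points repairs this.

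## 5 General Markov Transition Densities

An algorithm that knows the payoffs can locate the kink of Section 4. With Markov transitions, the densities can create further kinks, each of which can be located only after the preceding one.

**Theorem 2.** *Let $D_0\le D<d$ and $n,R\ge1$, and let every action have the payoff $\pi(s)=\gamma_1^{1/2}s_1$. Every $R$-round algorithm that uses at most $n$ functionals has worst case error over $P_L^\infty$ at least*
$$D^{-1/4}\Big(c\,\gamma_{D+1}^{1/2}\,D^{-3/4}R^{-3/2}\,n^{-8/D}\Big)^R. \tag{11}$$

**Proof:** *The densities.* Divide $[1/2,1]$ into equal intervals $I_1,\dots,I_R$. Let $b_j$ be the symmetric hat function of height one on $I_j$, so that $\int b_j=1/(4R)$ and $\int(b_j')^2=8R$. Pairs $(w_j,h_j)$ as in Lemma 1, with $h_j$ of mean zero, will be chosen below. Put $\lambda=c_0(\gamma_{D+1}/R)^{1/2}D^{-1/4}$ and
$$g_0(t)=D^{-1/4}\big(1_{[1/4,1/2)}-1_{[0,1/4)}\big)(t_1),$$
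$$g_j(t)=1_{I_j}(t_1)\,h_j(\xi(t)),\qquad \phi_j(s)=\lambda\,b_j(s_1)\,w_j\cdot\xi(s),\qquad 1\le j\le R.$$
Define
$$p_1^\pm(t|s)=1\pm c_0g_R(t)+\sum_{j=1}^Rg_{j-1}(t)\phi_j(s),\qquad p_k^\pm(t|s)=1\pm c_0g_R(t)\quad(k\ge2).$$

The $g_j$ have mean zero and disjoint supports. They satisfy $|g_j|\le1$ and $\sum_{j=0}^R\|g_j\|_2^2\le D^{-1/2}$. By (3), (10) and the product structure of $F$,
$$\|\phi_j\|_\infty\le2D\lambda\le Cc_0,\qquad \|\phi_j\|_F^2\le C\lambda^2RD/\gamma_{D+1}=Cc_0^2D^{1/2}.$$
So $p_k^\pm-1$ is at most $Cc_0$ both uniformly and in the second norm of (5). Fix $c_0$ small enough that $p_k^\pm\in P_L^\infty$. The same estimates show that the intermediate inputs
$$p^{(j)}=\Big(1+\sum_{i=1}^{j}g_{i-1}(t)\phi_i(s),\,1,\dots,1\Big),\qquad 0\le j\le R,$$
are admissible.

*The adversary.* Suppose that $(w_i,h_i)$ has been chosen for $i<j$, and that the answers in rounds before $j$ agree with $p^{(j-1)}$. The requests of round $j$ are then determined. Rounds $1,\dots,j$ contain at most $n$ functionals, because $p^{(j-1)}$ is admissible.

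If $j<R$, require each of these functionals to vanish on the $D$ vectors
$$\big(g_j(t)\,b_{j+1}(s_1)\,\xi_i(s),\,0,\dots,0\big),\qquad 1\le i\le D.$$
If $j=R$, require it to vanish on $(g_R,\dots,g_R)$. Together with mean zero, these are at most $nD+1$ linear conditions on $h_j$. Lemma 1 provides $(w_j,h_j)$ satisfying them, with
$$\langle h_j,(w_j\cdot\xi)_+\rangle\ge cD^{-1/2}n^{-8/D}. \tag{12}$$
Answer round $j$ according to $p^{(j)}$.

The term containing $g_i$ is annihilated by every functional of rounds $1,\dots,i$, whatever $w_{i+1}$ turns out to be. Hence $p^{(j)}$ agrees with the earlier answers too, and the induction continues. At the end, both $p^+$ and $p^-$ agree with all the answers.

*The values.* Fix a sign, and write $A_j=\langle g_j,V\rangle$ and $B=\beta\langle1\pm c_0g_R,V\rangle$. At most one $\phi_j$ is nonzero at any point, so (1) reads
$$V=\pi+B+\beta\sum_{j=1}^R(A_{j-1}\phi_j)_+ .$$
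Integrating against $g_0$ gives $A_0=\gamma_1^{1/2}D^{-1/4}/16$. For $j\ge1$, the function $g_j$ is orthogonal to all functions of $t_1$. By induction $A_j>0$ and
$$A_j=\frac{\beta\lambda}{4R}\,\langle h_j,(w_j\cdot\xi)_+\rangle\,A_{j-1}. \tag{13}$$
In particular, the $A_j$ and the function $W=V-B$ do not depend on the sign. Since $(1-\beta)B=\beta(\int W\pm c_0A_R)$,
$$V^+-V^-\equiv\frac{2\beta c_0}{1-\beta}\,A_R .$$
On one of the two inputs the error is at least half of this. Now (12) and (13) give (11). △

**Corollary 1.** *The following hold for $\mathcal P=P_L^\infty$, and hence for $\mathcal P=P_L$.*

*(a) For fixed $R$, fixed $d>D_0$ and small $\varepsilon$,*
$$n_R(\varepsilon,d;\mathcal P)\ge c_{d,R}\,\varepsilon^{-(d-1)/(8R)}.$$
*So $n_R$ has no bound polynomial in $d$ and $\varepsilon^{-1}$.*

*(b) Under (4), $\ln n_R(\varepsilon;\mathcal P)\ge c_R\,\varepsilon^{-\kappa_R}$ for fixed $R$ and small $\varepsilon$.*

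*(c) Under (4), consider algorithms with error $\varepsilon$ whose number of functionals is polynomial in $d$ and $\varepsilon^{-1}$. In dimension $d=\lceil\ln\varepsilon^{-1}\rceil+1$ they need at least*
$$\Big(\frac1{a+9/4}-o(1)\Big)\frac{\ln\varepsilon^{-1}}{\ln\ln\varepsilon^{-1}}\quad\text{rounds.}$$

*Parts (a) and (b) with $R=1$ also hold for $n_{\rm pre}$.*

**Proof:** For (a), take $D=d-1$ in (11). For (b), take $D=\max(D_0,\lceil\ln n\rceil)$, which gives $\varepsilon\ge c_RD^{-1/\kappa_R}$.

For (c), take $D=d-1$. Then $n^{8/D}=O(1)$, and (11) gives
$$\ln\varepsilon^{-1}\le R\big[(a+\tfrac34)\ln D+\tfrac32\ln R+O(1)\big]+\tfrac14\ln D .$$
We may assume $R\le D$, and the claim follows. For $n_{\rm pre}$ use Theorem 1. △

## 6 Algorithms

Our algorithms request only integrals of the form (2), with basis functions that change from round to round.

For $\eta\in(0,1)$, choose a finite set $\Sigma\ni s^*$ such that
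$$\|u-\Pi u\|_2\le\eta\|u\|_F\qquad(u\in F). \tag{14}$$
Here $\Pi$ is the orthogonal projection in $F$ onto the span of $K(\cdot,s)$, $s\in\Sigma$. Thus $\Pi u$ is determined by the values of $u$ on $\Sigma$, and agrees with $u$ there.

We can have $|\Sigma|\le C\eta^{-4}$. Indeed, the average of $K(\cdot,s)\otimes K(\cdot,s)$ over $N$ independent uniform points has mean square Hilbert–Schmidt distance at most $C/N$ from its expectation. So for some choice of points, every $v$ vanishing at them satisfies $\|v\|_2^2\le CN^{-1/2}\|v\|_F^2$.

Under the weight hypothesis of RTW's Theorem 7, one may instead use the points of Wasilkowski and Woźniakowski (1999). Their algorithm has $L_2$ error $O(N^{-1+\delta})$ on the unit ball of $F$, uniformly in $d$; see RTW, equation (80). This gives $|\Sigma|\le C_\delta\eta^{-1-\delta}$ for every $\delta>0$.

### 6.1 A fixed number of rounds

After each round we know $Q$ up to a perturbation. The next lemma approximates all possible maxima from one linear space. It is essential that its bounds do not depend on the known part $g$. The proof is in the appendix.

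**Lemma 2.** *Assume (4). For every integer $D\ge3$, every $d$ and every bounded Borel $g:S_d\to\mathbb R^m$, there is a space $X$ of bounded Borel functions with $\ln\dim X\le CD\ln^2D$ and the following property. Whenever $\|u\|_F\le1$, some $\phi\in X$ satisfies*
$$\big\|\max_k(g_k+u_k)-\phi\big\|_i\le C\theta_i\quad(i=1,2),$$
*where $\theta_1=D^{-a-1}\ln^2D$ and $\theta_2=D^{-a-3/4}\ln D$.*

We also need a stability estimate.

**Lemma 3.** *Let $p,p'\in P_L^m$ have solutions $V,Q$ and $V',Q'$ for the same payoffs. Suppose that $E_k\phi=E_k'\phi$ on $\Sigma$ for all $k$. Then*
$$\|\Pi(Q-Q')\|_F+|V(s^*)-V'(s^*)|\le C(\|V-\phi\|_2+\eta). \tag{15}$$
*If all the densities belong to $P_L^\infty$, then also*
$$|V(s^*)-V'(s^*)|\le C(\|V-\phi\|_1+\eta\|\phi\|_2). \tag{16}$$

**Proof:** Put $r_k=(E_k-E_k')V$ and $r=\max_k|r_k|$. Then
$$Q_k-Q_k'=\beta r_k+\beta E_k'(V-V'). \tag{17}$$
Let $\mu=\max_k\|E_k'|V-V'|\|_\infty$. By (17), $|V-V'|\le r+\beta\mu$, and so $\mu\le L\|r\|_2+\beta\mu$. Hence
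$$|V-V'|\le r+C\|r\|_2\quad\text{pointwise}. \tag{18}$$

By (6), $\Pi r_k=\Pi(E_k-E_k')(V-\phi)$ has $F$-norm at most $2L\|V-\phi\|_2$. By (14), $\|r_k-\Pi r_k\|_2\le C\eta$. So $\|r\|_2$ and $\|V-V'\|_2$ are at most $C(\|V-\phi\|_2+\eta)$. Applying $\Pi$ to (17) now bounds the first term of (15). The second term is at most $C$ times the first, because $s^*\in\Sigma$.

For (16), write $r_k=(E_k-E_k')(V-\phi)+(E_k-E_k')\phi$. The first summand is bounded pointwise by $L\|V-\phi\|_1$. The second vanishes on $\Sigma$, so it vanishes at $s^*$ and has $L_2$ norm at most $2L\eta\|\phi\|_2$. Apply (18). △

**Theorem 3.** *Assume (4), fix $R\ge1$, and put*
$$\kappa_R=\frac1{R(a+3/4)+1/4},\qquad\kappa_R'=\frac1{R(a+3/4)}.$$
*For all small $\varepsilon$,*
$$c_R\,\varepsilon^{-\kappa_R}\le\ln n_R(\varepsilon;P_L^\infty)\le C_R\,\varepsilon^{-\kappa_R}\ln^3\varepsilon^{-1},$$
$$c_R\,\varepsilon^{-\kappa_R}\le\ln n_R(\varepsilon;P_L)\le C_R\,\varepsilon^{-\kappa_R'}\ln^3\varepsilon^{-1}.$$
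*The bounds for $R=1$ also hold for $n_{\rm pre}$.*

**Proof:** The lower bounds are in Corollary 1. For the upper bounds, fix $D\ge3$ and put $\eta=D^{-R(a+1)}$. Let $\delta_0\ge1$ be a constant bounding $\|Q\|_F$. Put $\delta_j=\delta_0(C_1\theta_2)^j$, with $C_1\ge1$ a large constant. Then $\eta\le\delta_j\theta_i$ for $j<R$ and $i=1,2$.

We claim that after $j$ rounds the algorithm knows a vector $g^{(j)}$ such that
$$Q=g^{(j)}+\delta_ju+e,\qquad\|u\|_F\le1,\quad\|e\|_2\le2\delta_0\eta .$$
For $j=0$ take $g^{(0)}=0$.

Given $g^{(j)}$, let $X$ be the space of Lemma 2 for $g^{(j)}/\delta_j$. It contains a function $\phi$ with $\|V-\phi\|_i\le C\delta_j\theta_i$ for $i=1,2$. Request $E_kb(s)$ for all $k$, all $s\in\Sigma$ and all $b$ in a basis of $X$. Select any $p'\in\mathcal P^m$ consistent with the answers, and put $g^{(j+1)}=Q'$.

By (15), $\|\Pi(Q-Q')\|_F\le\delta_{j+1}$ if $C_1$ is large enough. By (14), the rest of $Q-Q'$ has $L_2$ norm at most $2\delta_0\eta$. This proves the claim.

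After round $R$, output $V'(s^*)$. By (15), the error is at most $C_R\theta_2^R$. On $P_L^\infty$, (16) improves this to
$$C_R\theta_2^{R-1}\theta_1=C_RD^{-1/\kappa_R}\ln^{R+1}D.$$
The logarithm of the number of requests is at most $C_RD\ln^2D$. Since $(R+1)\kappa_R\le1$ and $R\kappa_R'\le1$, it suffices to take $D$ of order $\varepsilon^{-\kappa}\ln\varepsilon^{-1}$, where $\kappa$ is the relevant exponent. The first round does not use the payoffs, which gives the last assertion. △

We have $\kappa_{R+1}'<\kappa_R$. So for both classes $\ln n_{R+1}=o(\ln n_R)$ as $\varepsilon\to0$, for every $R$.

### 6.2 Policy iteration

It remains to match Corollary 1(c). Howard's (1960) policy iteration is a Newton method, and its superlinear convergence is well studied; see Puterman and Brumelle (1979), Santos and Rust (2004), and Bokanowski, Maroso and Zidani (2009). We need a rate that is uniform over $P_L$ and tolerates approximate policy evaluation, so we include a proof.

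For a Borel policy $\sigma:S_d\to\{1,\dots,m\}$ and a vector $U$ of functions, write $U_\sigma(t)=U_{\sigma(t)}(t)$ and $(\mathcal E_\sigma U)_k=E_kU_\sigma$. With $\pi=(\pi_1,\dots,\pi_m)$, let $Q^\sigma=(I-\beta\mathcal E_\sigma)^{-1}\pi$. Then $Q^\sigma\le Q$.

Start from any policy. In each round, solve
$$\hat Q=\Pi(\pi+\beta\mathcal E_\sigma\hat Q), \tag{19}$$
and let the next policy choose the first maximizer of $\hat Q_k(s)$. At the end, output $\max_k\hat Q_k(s^*)$.

Equation (19) is a linear system of order $m|\Sigma|$. It uses the payoffs on $\Sigma$ and the $m^2|\Sigma|^2$ integrals
$$\int_{\{\sigma(t)=l\}}K(t,s')\,p_k(t|s)\,dt,\qquad s,s'\in\Sigma,\quad 1\le k,l\le m.$$

**Theorem 4.** *Under (3), this algorithm with $\eta=c\varepsilon$ has error at most $\varepsilon$ on $P_L$ after*
$$(2+o(1))\frac{\ln\varepsilon^{-1}}{\ln\ln\varepsilon^{-1}}$$
*rounds, uniformly in $d$. The number of integrals and payoff evaluations is bounded by a polynomial in $\varepsilon^{-1}$ that does not depend on $d$.*

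**Proof:** *Evaluation.* If bounded $U,Y$ satisfy $U=\beta\mathcal E_\sigma U+Y$, then the Neumann series and (6) give $\|U-Y\|_\infty\le C\|Y\|_2$. For a solution of (19), apply this to $U=Q^\sigma-\hat Q$ and $Y=(I-\Pi)(\pi+\beta\mathcal E_\sigma\hat Q)$. Here $Y(s^*)=0$ and $\|Y\|_2\le C\eta(\|\pi\|_F+\|U\|_2)$. For small $\eta$ it follows that
$$\|Q^\sigma-\hat Q\|_2+|Q^\sigma(s^*)-\hat Q(s^*)|\le C\eta\|\pi\|_F. \tag{20}$$
The case $\pi=0$ shows that the system (19) is nonsingular.

*Improvement.* Let $\sigma'$ follow $\sigma$, and put $e=\|Q-Q^\sigma\|_\infty$ and $e'=\|Q-Q^{\sigma'}\|_\infty$. By (20), the function $z=\max_kQ_k^\sigma-Q^\sigma_{\sigma'}\ge0$ has $\|z\|_2\le C\eta$. The $k$th component of $(I-\beta\mathcal E_{\sigma'})(Q^{\sigma'}-Q^\sigma)$ is $\beta E_k(Q^\sigma_{\sigma'}-Q^\sigma_\sigma)\ge-C\eta$. Hence $Q^{\sigma'}\ge Q^\sigma-C\eta$.

We also have $Q_k-Q_k^{\sigma'}=\beta E_k(V-Q^{\sigma'}_{\sigma'})$ and $V-Q^\sigma_{\sigma'}\le e+z$. Therefore
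$$e'\le\beta e+C\eta. \tag{21}$$
The same identity gives $e'\le L\|G\|_2+\beta e'$, where $G=V-Q_{\sigma'}$. Since $0\le G\le e+z$, we have $G\le G1_{\{G\le2e\}}+2z$. Let $\nu$ be the sum of the distributions of the $m$ functions $V-Q_k$. Then
$$(e')^2\le C\int_{[0,2e]}y^2\,d\nu(y)+C\eta^2. \tag{22}$$

*The rate.* Let $e_0,e_1,\dots$ be the successive errors, and let $C_2$ be large. By (21), once $e_i\le C_2\eta$ this remains true. Until then $e_{i+1}\le\bar\beta e_i$, with $\bar\beta=(1+\beta)/2$.

Suppose $e_r>C_2\eta$. For a small constant $\vartheta>0$, absorb into the left side of (22) both the last term and the part of the integral with $y\le\vartheta e'$. This gives
$$(e_{i+1}/e_i)^2\le C\,\nu\big((\vartheta e_{i+1},2e_i]\big),\qquad i<r.$$
If the intervals with indices $i<i'$ meet, then $\vartheta<2\bar\beta^{\,i'-i-1}$. So the intervals have bounded overlap, and $\sum_{i<r}(e_{i+1}/e_i)^2\le C$. The inequality of the arithmetic and geometric means gives $e_r\le e_0(C/r)^{r/2}$.

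In all cases the output error is at most $C\eta+C(C/r)^{r/2}$, and the theorem follows. △

## 7 Example: The Weights of the Asset Pricing Model

RTW's asset pricing example uses $\gamma_j=j^{-4}$. It has one action, and polynomially many precomputed integrals suffice. Keep these weights and the class $P_L$, and allow a second action. Then $a=2$, and Theorem 3 gives the following exponents of $\varepsilon^{-1}$ in $\ln n_R$.

| Rounds | $P_L^\infty$ | $P_L$ |
|---|---|---|
| 1, or precomputation | $1/3$ | between $1/3$ and $4/11$ |
| 2 | $4/23$ | between $4/23$ and $2/11$ |
| $R$ | $4/(11R+1)$ | between $4/(11R+1)$ and $4/(11R)$ |

With polynomially many integrals, the number of rounds must be at least $4/17-o(1)$ times $\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}$. Policy iteration uses at most $2+o(1)$ times this quantity. It needs $O(\varepsilon^{-1-\delta})$ payoff evaluations and $O(\varepsilon^{-2-\delta})$ integrals, for any $\delta>0$.

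## 8 Conclusion

RTW's two caveats, the cost of precomputation and the kinks of the Bellman operator, are connected. A kink lets a transition density hide from all integrals chosen before the kink was located, and the hidden part can create another kink. Under (4), a round of about $e^D$ integrals reduces the uncertainty by a factor of about $D^{-a-3/4}$. For a fixed number of rounds, no algorithm improves this rate per round.

The results have three limitations. First, they concern deterministic algorithms that learn about the densities through linear functionals. They do not refute RTW's conjecture if it is read as allowing unlimited free precomputation with full knowledge of the densities. They do rule out an extension by the scheme (2) with fixed basis functions.

Second, the hard densities are irregular in the next state, as $P_L$ permits. Our lower bounds do not cover classes that impose weighted smoothness in both arguments.

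Third, the upper bounds treat each integral as one exact operation, and Theorem 3 does not count arithmetic.

We leave open the exact exponent between $\kappa_R$ and $\kappa_R'$ on all of $P_L$, and the best constant in the number of rounds.

## 9 Appendix

We prove Lemma 2 first for additive functions. Smoothing by resampling, followed by truncation at low order, is taken from Klivans, O'Donnell and Servedio (2004). Conditioning on influential variables is also standard; see Servedio (2007). The additional difficulty is that an arbitrary offset $g$ may create near ties on a large set. We show that this happens only near a short list of perturbations.

### 9.1 Perturbations that create near ties

Let $x_1,\dots,x_N$ be independent random variables. Call $\ell=\sum_j\ell_j(x_j)$ *$\tau$-additive* if $\mathbb E\ell_j=0$ and $|\ell_j|\le\tau$ for all $j$.

**Lemma 4.** *Let $G$ be any real random variable on the same probability space, and let $0<\rho\le1$. The $\tau$-additive functions with*
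$$\sup_y\mathbb P(|G+\ell-y|\le\tau)\ge\rho$$
*can be partitioned into at most $C\rho^{-2}$ sets of $L_2$ diameter at most $C\tau\rho^{-1}\ln^{1/2}(2/\rho)$.*

**Proof:** Esseen's (1966) inequality states that, for every real random variable $Z$,
$$\sup_y\mathbb P(|Z-y|\le\tau)\le C_0\tau\int_0^{1/(4\tau)}|\mathbb Ee^{i\theta Z}|\,d\theta,$$
where $C_0\ge4$ is absolute. Put $\theta_0=\rho/(2C_0\tau)$.

Let $\ell^1,\dots,\ell^M$ be functions of the stated kind, at mutual distance at least $\Delta$. Average Esseen's inequality over them and discard the range $[0,\theta_0]$. There is then a $\theta\in[\theta_0,1/(4\tau)]$ with
$$\frac1M\sum_r|\mathbb Ee^{i\theta(G+\ell^r)}|\ge\rho/C_0 .$$
By Cauchy–Schwarz, for suitable $z_r$ of modulus one,
$$\frac{\rho^2}{C_0^2}\le\Big\|\frac1M\sum_rz_re^{i\theta\ell^r}\Big\|_2^2\le\frac1M+\max_{r\ne r'}\big|\mathbb Ee^{i\theta(\ell^r-\ell^{r'})}\big| .$$

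Let $Y$ be a summand of $\ell^r-\ell^{r'}$, and let $Y'$ be an independent copy. Since $|\theta(Y-Y')|\le1$,
$$|\mathbb Ee^{i\theta Y}|^2=\mathbb E\cos\theta(Y-Y')\le1-\tfrac23\theta^2\,\mathbb EY^2 .$$
So the maximum above is at most $\exp(-\theta_0^2\Delta^2/3)$. For $\Delta=\theta_0^{-1}(3\ln(2C_0^2/\rho^2))^{1/2}$ we get $M\le2C_0^2/\rho^2$. A maximal $\Delta$-separated family yields the partition. △

### 9.2 Additive perturbations

**Lemma 5.** *Let $D\ge3$. Suppose that $N\le D^b$ and that each $x_j$ takes at most $D^b$ values. Let $g$ be a bounded random vector in $\mathbb R^m$ on the same space, and let $\omega>0$. There is a space $X$ of bounded random variables, with $\ln\dim X\le C_bD\ln^2D$, with the following property.*

*If $\ell^1,\dots,\ell^m$ are $\omega D^{-1/2}$-additive and $\|\ell^k\|_2\le\omega$, then some $\phi\in X$ satisfies*
$$\|\max_k(g_k+\ell^k)-\phi\|_1\le C\omega D^{-1}\ln^2D,\qquad \|\max_k(g_k+\ell^k)-\phi\|_2\le C\omega D^{-3/4}\ln D .$$

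**Proof:** By scaling, take $\omega=1$, and put $\tau=D^{-1/2}$. A superscript $kl$ denotes the difference of components $k$ and $l$. Let $y=g+\ell$ and $\rho_{kl}=\sup_z\mathbb P(|y^{kl}-z|\le2\tau)$.

*Classification.* Give $\ell$ a label for each pair $k<l$. One label records that $\rho_{kl}\le\tau$. Otherwise record the integer $i$ with $2^{-i}<\rho_{kl}\le2^{1-i}$, together with the part containing $\ell^{kl}$ in Lemma 4, applied to $g^{kl}$, $2\tau$ and $2^{-i}$. There are at most $CD$ labels per pair, and so at most $D^C$ classes.

Fix a representative $\bar\ell$ of each class. For $\ell$ in that class, put $v=\ell-\bar\ell$. Then $v^{kl}$ is $4\tau$-additive, and
$$\|v^{kl}\|_2\le4,\qquad\rho_{kl}\,\|v^{kl}\|_2\le C\tau\ln^{1/2}D. \tag{23}$$

*Smoothing.* Obtain $x'$ from $x$ by resampling each coordinate independently with probability $1/D$. Let $\mathbb E'$ denote expectation over the resampling only. Put
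$$\zeta=v(x')-v(x),\qquad\Psi=\mathbb E'\max_k(y_k+\zeta_k).$$
We have $\mathbb E'\zeta=-v/D$. Comparing each component with one that maximizes $y$ gives
$$|\Psi-\max_ky_k|\le\frac1D\max_k|v^k|+\sum_{k<l}\mathbb E'\big(|\zeta^{kl}|-|y^{kl}|\big)_+ . \tag{24}$$

Fix a pair and omit its superscript. Let $\Lambda=C_3\tau\ln D$ and $Z=\{|y|\le\Lambda\}$, so that $\mathbb P(Z)\le C\rho_{kl}\ln D$. The corresponding summand of (24) is at most
$$1_Z\,\mathbb E'|\zeta|+\mathbb E'(|\zeta|-\Lambda)_+ .$$
Unconditionally, $\zeta$ is a sum of independent centered variables bounded by $8\tau$, with total variance at most $32\tau^2$. By Bernstein's inequality, the second term has $L_2$ norm at most $C/D$ if $C_3$ is large enough.

For the first term, let $U^2=\sum_jv_j(x_j)^2$. The variance of $\zeta$ given $x$ is at most $\tau^2(\|v\|_2^2+U^2)$. Therefore
$$\mathbb E'|\zeta|\le\frac{|v|}D+2\tau\|v\|_2+\tau\,\big|U-\|v\|_2\big| .$$
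Since $\mathbb EU^2=\|v\|_2^2$ and $\operatorname{Var}U^2\le16\tau^2\|v\|_2^2$, the $L_2$ norm of $U-\|v\|_2$ is at most $4\tau$. Restoring the superscripts, we have shown that
$$|\Psi-\max_ky_k|\le2\tau\sum_{k<l}\|v^{kl}\|_2\,1_{Z_{kl}}+r,\qquad\|r\|_2\le C/D .$$
By (23), the first term has $L_1$ norm at most $CD^{-1}\ln^{3/2}D$ and $L_2$ norm at most $CD^{-3/4}\ln^{3/4}D$.

*Dimension.* Put $\bar y=g+\bar\ell$ and $\bar V=\max_k\bar y_k$. Then
$$\Psi=\bar V+\mathbb E'\max_k\big(\bar y_k-\bar V+v^k(x')\big).$$
We have $|v^k|\le B:=2D^b$. Raising the entries $\bar y_k-\bar V$ that lie below $-2B$ to $-2B$ does not change the maximum. Do this, and round the entries to multiples of $1/D$. The resulting random vector $\hat y$ takes at most $D^{C_b}$ values.

On $\{\hat y=e\}$, the function $\Psi-\bar V$ is within $1/D$ of
$$\psi_e(x)=\mathbb E'\max_k(e_k+v^k(x')).$$
Resampling multiplies the terms of order $i$ in the orthogonal ANOVA decomposition by $(1-1/D)^i$. Truncating $\psi_e$ at order $q$ therefore changes it by at most $B\exp(-q/D)$ in $L_2$. For $q=\lceil C_bD\ln D\rceil$, these errors sum over $e$ to at most $1/D$.

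Let $X$ be spanned, over all classes, by $\bar V$ and the products of $1_{\{\hat y=e\}}$ with functions of at most $q$ of the $x_j$. It contains the approximant just constructed, and $\dim X\le D^{C_b}(1+D^{2b})^q$. △

### 9.3 Proof of Lemma 2

Let $\Delta_ju$ denote $u$ minus its average over $s_j$. We first show that every scalar $u$ with $\|u\|_F\le1$ satisfies
$$\sum_j\frac{\|\Delta_ju\|_\infty^2}{\gamma_j}+\sum_{i<j}\frac{\|\Delta_i\Delta_ju\|_\infty^2}{\gamma_i\gamma_j}\le C. \tag{25}$$

Write $u=\sum_Au_A$, with $u_A(s)=\int_{[0,s_A]}\partial_Au(t_A,0)\,dt_A$. Then $\|u_A\|_\infty\le\gamma_A^{1/2}\alpha_A$, where $\sum_A\alpha_A^2\le1$. For a set $B$ of size one or two, Cauchy–Schwarz gives
$$\Big\|\prod_{j\in B}\Delta_j\,u\Big\|_\infty^2\le16\Big(\sum_{A\supset B}2^{|A|}\gamma_A\Big)\Big(\sum_{A\supset B}2^{-|A|}\alpha_A^2\Big)\le C\gamma_B\sum_{A\supset B}2^{-|A|}\alpha_A^2 .$$
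Dividing by $\gamma_B$ and summing over $B$ proves (25).

*Discretization.* Now let $u=(u_1,\dots,u_m)$. Average over the variables $s_j$ with $j>D^2$. By ANOVA orthogonality and (25), the $L_2$ error is at most $C\gamma_{D^2}^{1/2}\le CD^{-2a}$.

Next divide each remaining coordinate into $M=\lceil D^{4a+4}\rceil$ equal intervals, and average over cells. Changing one coordinate by $h$ changes $u_k$ by at most $C|h|^{1/2}$. So this step costs at most $CD^2M^{-1/2}\le CD^{-2a}$.

The result $\tilde u$ is a function of independent cell indices $x_1,\dots,x_N$, where $N\le D^2$. Its components still satisfy (25), because the averaging commutes with each $\Delta_j$ and does not increase uniform norms.

*Conditioning.* Let $J$ consist of the indices $j\le N$ for which $j\le D$ or $\|\Delta_j\tilde u\|_\infty^2>\gamma_j/D$. By (25), $|J|\le CD$. On a cell $\{x_J=z\}$, take the ANOVA decomposition in the other variables,
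$$\tilde u_k=\mu_k+\ell^k+r_k,$$
into a constant, the terms of order one, and the rest.

The function $\ell^k$ is $(\gamma_D/D)^{1/2}$-additive. By (25), with norms taken on the cell,
$$\|\ell^k\|_2^2\le C\gamma_D,\qquad\|r_k\|_2^2\le\sum_{i<j,\ i,j\notin J}\|\Delta_i\Delta_j\tilde u_k\|_\infty^2\le C\gamma_D^2 .$$
Discard $r_k$, and round the bounded constant $\mu_k$ to a multiple of $D^{-2a}$. The $L_2$ error is again at most $CD^{-2a}$.

Apply Lemma 5 on the cell, with offset $g+\mu$ and $\omega=CD^{-a}$. Extend the functions of the resulting space by zero outside the cell. This space depends on $u$ only through the triple $(J,z,\mu)$, and there are at most $\exp(CD\ln D)$ such triples. Let $X$ be the sum of all these spaces. Then $\ln\dim X\le CD\ln^2D$.

For a given $u$, add the approximants over the cells of its set $J$. The bounds of Lemma 5 hold on each cell, and hence on $S_d$. The other errors total $O(D^{-2a})$, which is $O(D^{-a-1})$ because $a\ge1$. △
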